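# Regret Bounds for Adversarial Bandit Problems with Multiple Plays and Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial bandit problem with multiple plays of Uchiya, Nakamura and Kudo [19], a player selects $k$ of $K$ actions in each of $T$ steps. We let the player place these actions in $k$ slots and see only a fixed nonzero linear function of the slot rewards, possibly with Gaussian noise. The adversary is oblivious. To each such feedback we attach an explicit number $s$. For $k\le K/2$ we prove that the minimax expected regret is $\Theta(k\min\{T,\sqrt{KT/s}\})$, with universal constants. In this range, up to constants, all noiseless feedbacks of the same rank $g\ge2$ are equally useful, and no noiseless feedback is less useful than the total reward. For $k>K/2$ our bounds match within a factor $O(\sqrt{\ln(eK/(K-k))})$, and rank no longer determines the regret. When slots are reported separately with independent noise, we determine the regret for every $k<K$. It is $\Theta(m\min\{T,\sqrt{T\sum_{n=m}^K1/L(n)}\})$, where $m=\min\{k,K-k\}$ and $L(n)$ is the total precision of the $n$ most precise slots.

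**Keywords:** adversarial bandit problem, multiple plays, partial monitoring, minimax regret

## 1 Introduction

A web page with $k$ advertising slots poses a bandit problem with multiple plays. What its owner can learn depends on how the page is measured. There may be a counter for every slot, a counter for every region of the page, or a single weighted score. Noise may also be added to protect the visitors.

Uchiya, Nakamura and Kudo [19] compared four algorithms for the adversarial version of this problem. Their **Exp3.M** has regret $O(\sqrt{kKT\ln(K/k)})$, whereas the runner-up, **ComBand** [7], has regret $O(k^{3/2}\sqrt{KT\ln K})$. The four algorithms do not use the same information. **Exp3.M** reads all $k$ rewards, and the other three use only their sum. Both readings are linear functions of the rewards, which suggests asking how far the regret can be improved under an arbitrary prescribed linear function.

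In this paper, we answer this question up to a universal constant for all $k\le K/2$ and all horizons, against an oblivious adversary. The minimax regret is
$$\Theta\big(k\min\{T,\sqrt{KT/s}\}\big),$$
where $s$, defined in Sec. 2, is an effective number of observations per step. Without noise, $s$ lies between $g-1$ and $g$ for feedback of rank $g$. The rate $\sqrt{kKT}$ therefore requires rank $\Omega(k)$, and every matrix of such rank achieves it. In rank one, $s$ can be as small as about $1/k$, and its minimum is attained by the very sum that the player wants to maximize. Any second, linearly independent measurement then lowers the long-horizon regret by a factor of order $\sqrt k$.

Uchiya et al. also noted that the regret vanishes at $k=K$. Near that end we find a different law, in which it matters how the information is distributed over the slots. For every linear feedback and long horizons, we prove a lower bound in the form of a harmonic sum. For separately reported slots with independent noise, we prove matching upper and lower bounds of this form for all $k<K$ and all $T$.

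## 2 Problem Setting

Let $1\le k<K$, and put
$$m=\min\{k,K-k\},\qquad \rho=k/K,\qquad \Lambda=\ln\frac{eK}{K-k}.$$
The adversary fixes rewards $x(1),\dots,x(T)\in[0,1]^K$ in advance. At step $t$ the player chooses an *arrangement*, that is, a permutation $\pi$ of $[K]$ that puts action $\pi(j)$ in slot $j$. The played set is $S(t)=\{\pi(1),\dots,\pi(k)\}$, and slots $k+1,\dots,K$ are dummies. The player earns $\sum_{i\in S(t)}x_i(t)$ and observes only the *report*
$$y=Wx_\pi+\Gamma^{1/2}\xi,\qquad x_\pi=(x_{\pi(1)}(t),\dots,x_{\pi(k)}(t))^\top .$$
The nonzero matrix $W\in\mathbb R^{g\times k}$ and the covariance matrix $\Gamma\succeq0$ are fixed and known, and $\xi$ is a fresh standard Gaussian vector. The minimax regret is
$$R=\inf_{\text{player}}\ \sup_x\Big(\max_{|S|=k}\sum_{t=1}^T\sum_{i\in S}x_i(t)-E\sum_{t=1}^T\sum_{i\in S(t)}x_i(t)\Big).$$
Always $R\le mT$. The letters $c,C$ denote positive universal constants.

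**Effective number of observations.** Define
$$V=W(I+\mathbf 1\mathbf 1^\top)W^\top+\Gamma,\qquad Q=W^\top V^{-1}W.$$
We may assume that $V$ is invertible, because otherwise some coordinate of the report is redundant. Since $V\succeq WW^\top$, we have $0\preceq Q\preceq I$.

In $\mathbb R^k$, let $d_j=\mathbf e_j-\mathbf 1/K$ for $j\le k$ and $d_j=-\mathbf 1/K$ for $j>k$. Set
$$\ell_j=d_j^\top Qd_j\in[0,1],\qquad s=\sum_{j=1}^K\ell_j=\operatorname{tr}Q-\frac{\mathbf 1^\top Q\mathbf 1}{K}>0 .$$

Suppose that $\Gamma=0$. Let $P$ be the orthogonal projection onto the row space of $W$, which has dimension $g$, and let $b=\|P\mathbf 1\|^2\in[0,k]$. The Sherman–Morrison formula gives
$$Q=P-\frac{P\mathbf 1\mathbf 1^\top P}{1+b},\qquad s=g-1+\frac{1-b/K}{1+b}.\tag{1}$$

**Harmonic sums.** For a nonzero $\lambda\in[0,1]^K$, let $L(n)$ be the sum of its $n$ largest entries. Extend $L$ linearly between integers, and as a constant beyond $K$. Put
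$$h(r)=\frac r{L(r)}\quad(r>0),\qquad H(\lambda)=\sum_{n=m}^K\frac1{L(n)}.$$
Both $L$ and $h$ are nondecreasing, and $h\ge1$. Since $m\le K/2$,
$$\max\Big\{\frac{h(K)}2,\ \int_m^K\frac{dr}{L(r)}\Big\}\le H(\lambda)\le h(K)+\int_m^K\frac{dr}{L(r)}.\tag{2}$$

We speak of *separate reports* if $y_j=x_{\pi(j)}+\tau_j\xi_j$ for $j=1,\dots,g$, where $g\le k$. The *precision* of slot $j$ is then $\lambda_j=1/(1+\tau_j^2)$ for $j\le g$, and $\lambda_j=0$ otherwise.

## 3 Previous Works

When all played rewards are observed, Uchiya et al. proved the upper bound quoted above and a lower bound $\Omega((1-\rho)^2\sqrt{KT})$. For $k\le K/2$, the long-horizon rate is now known to be $\Theta(\sqrt{kKT})$ [3, 16]. Zimmert, Luo and Wei [22] settled the case $k>K/2$, using a regularizer that acts at both ends of $[0,1]$. Ours do the same.

When only the total is observed and $k\le K/2$, **ComBand** gives $O(k^{3/2}\sqrt{KT\ln(K/k)})$, and Ito et al. [14] proved $\Omega(k^{3/2}\sqrt{KT})$. Their adversary adds one noise term to all rewards at once. This idea comes from Cohen, Hazan and Koren [11], and it accounts for the term $\mathbf 1\mathbf 1^\top$ in $V$. Bacchiocchi, Cesari and Colomboni [5] showed that the logarithm is needed for high-probability regret against adaptive adversaries, a criterion different from ours. Like them, we mark actions independently in the lower bound.

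A few other feedbacks have been analyzed individually. For the reward of one random played action, the known bounds are $O(k\sqrt{KT\ln K})$ [1] and $\Omega(k\sqrt{KT})$ [8]. Cesa-Bianchi and Papini [8] obtain the same rate, up to a logarithmic factor, for the total together with a winner's index. Zhang and Tewari [21] determined the order in $T$ when the top positions of a ranking are observed.

General linear feedback has been studied as partial monitoring, with stochastic [15, 17] and adversarial [12] rewards. To our knowledge, no earlier result matches upper and lower bounds in $K$, $k$, $T$ and the feedback matrix simultaneously.

## 4 Mirror Ascent with Second Moments Only

Estimates built from linear reports can be signed and unbounded. We first give an algorithm that needs only their second moments. It is mirror ascent on the marginals, as in [3], with clipped estimates and a bonus that offsets the clipping bias. Bonuses go back to **Exp3.P** [4], and were combined with truncation for heavy-tailed losses in [10].

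Let $\mathcal P=\{p\in[0,1]^K:\sum_ip_i=k\}$ and $a(z)=z(1-z)$. A *scheme with profile* $v$ assigns to each $p\in\mathcal P\cap(0,1)^K$ a random arrangement, together with an estimate $\hat x$ computed from the arrangement and the report. We require that, for every $x\in[0,1]^K$,
$$\Pr(i\in S)=p_i,\qquad E\hat x-x\in\mathbb R\mathbf 1,\qquad E\hat x_i^2\le v(p_i).$$

Call a continuous function $\phi$ on $(0,1)$ *admissible* if $0<\phi\le a$, and $\phi(z')\le3\phi(z)$ whenever $|z'-z|\le a(z)/2$. It defines the Bregman divergence
$$D(u,p)=\sum_i\int_{p_i}^{u_i}\frac{u_i-z}{\phi(z)}\,dz .$$

```
Clip.M (clipped mirror ascent with multiple plays)
Parameters: η > 0, an admissible φ, a scheme with profile v
Initialization: p = (ρ, ..., ρ)
For t = 1, ..., T
  1. Play the scheme at p and compute x̂.
  2. For each i, set
       θ_i = a(p_i) / (12 η φ(p_i)),   δ_i = v(p_i) / (4 θ_i),
       ε_i = +1 if p_i ≤ 1/2, and −1 otherwise,
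       x̃_i = max{−θ_i, min{θ_i, x̂_i}} + ε_i δ_i.
  3. Replace p by the maximizer of η⟨x̃, z⟩ − D(z, p) over z in 𝒫.
```

**Fig. 1.** Algorithm **Clip.M**.

**Lemma 1.** *Suppose that $6\eta\phi\sqrt v\le a$ on $(0,1)$, and that*
$$\mathcal D=(K-k)\int_0^\rho\frac{z\,dz}{\phi(z)}+k\int_\rho^1\frac{(1-z)\,dz}{\phi(z)},\qquad \mathcal V=\sup_p\sum_i\phi(p_i)v(p_i)$$
*are finite. Then the regret of* **Clip.M** *is at most $\mathcal D/\eta+16\eta T\mathcal V$.*

*Proof.* Since $\phi\le a$, the integral of $1/\phi$ diverges at both ends of $(0,1)$. The iterates therefore stay in $(0,1)^K$. Let $u$ be the indicator vector of the best set, so that $D(u,\rho\mathbf 1)=\mathcal D$.

Fix a step, condition on the past, and write $a_i,\phi_i,v_i$ for the values at $p_i$. The optimality condition for the next iterate $p^+$ gives
$$\eta\langle u-p,\tilde x\rangle\le D(u,p)-D(u,p^+)+\max_{z\in[0,1]^K}\{\eta\langle z-p,\tilde x\rangle-D(z,p)\}.$$
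The hypothesis says that $\delta_i\le\theta_i$, so $|\eta\tilde x_i|\le a_i/(6\phi_i)$. On the interval $|z_i-p_i|\le a_i/2$ we have $1/\phi\ge1/(3\phi_i)$. Hence the maximizing $z_i$ lies in this interval, and the maximum is at most $\frac32\eta^2\sum_i\phi_i\tilde x_i^2$. As $E\tilde x_i^2\le2v_i+2\delta_i\theta_i=\frac52v_i$, its expectation is at most $4\eta^2\mathcal V$.

Clipping changes the mean of $\hat x_i$ by at most $E(|\hat x_i|-\theta_i)_+\le v_i/(4\theta_i)=\delta_i$. Thus $E\tilde x_i-E\hat x_i=\varepsilon_i\delta_i'$ with $0\le\delta_i'\le2\delta_i$. Moreover, $\varepsilon_i(p_i-u_i)\le\min\{p_i,1-p_i\}\le2a_i$. Since $\langle u-p,\mathbf 1\rangle=0$,
$$\langle u-p,x\rangle=\langle u-p,E\hat x\rangle\le\langle u-p,E\tilde x\rangle+4\sum_ia_i\delta_i\le\langle u-p,E\tilde x\rangle+12\eta\mathcal V.$$
Taking expectations and summing over the steps proves the claim. □

**Lemma 2.**

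*(a) A scheme with profile $\sigma^2/a(z)$ yields $R\le27\sigma\sqrt{k(K-k)T}$.*

*(b) A scheme with profile $\sigma^2/z$, where $\sigma\ge1$, yields $R\le27\sigma m\sqrt{\Lambda KT/k}$.*

*Proof.* If $|z'-z|\le a(z)/2$, then
$$z'\le\tfrac32z,\qquad 1-z'\le\tfrac32(1-z),\qquad a(z')\le\tfrac32a(z).\tag{3}$$
So both choices of $\phi$ below are admissible.

(a) Take $\phi=a^{3/2}$ and $\eta=1/(6\sigma\sqrt T)$. Since $(-4\sqrt a)''=1/\phi$, we have $\mathcal D=4K\sqrt{a(\rho)}$. Concavity gives $\mathcal V\le\sigma^2K\sqrt{a(\rho)}$. Apply Lemma 1.

(b) If $T<\Lambda$, use $R\le mT$. Otherwise take $\phi(z)=\sqrt z\,a(z)/\sigma^2$ and $\eta=\frac\sigma6\sqrt{\Lambda/T}$. Concavity gives $\mathcal V\le K\sqrt\rho(1-\rho)$. Using $\operatorname{artanh}\sqrt\rho=\sqrt\rho\sum_{n\ge0}\rho^n/(2n+1)\le\sqrt\rho\,\Lambda$, we get
$$\mathcal D=2\sigma^2K\big[(1-\rho)\operatorname{artanh}\sqrt\rho+\sqrt\rho(1-\sqrt\rho)\big]\le4\sigma^2\Lambda K\sqrt\rho(1-\rho).$$
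Apply Lemma 1 and $K\rho(1-\rho)\le m$. □

## 5 Algorithms for Linear Feedback

### 5.1 Arbitrary Matrices

Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$, $\alpha=\operatorname{tr}(\Pi Q\Pi)$ and $\beta=\mathbf 1^\top Q\mathbf 1/k$. Then
$$s=\alpha+(1-\rho)\beta.$$
The first term measures information about differences between played actions, and the second measures information about their total. The player uses whichever is larger.

**Theorem 1.** *For every $W$, $\Gamma$, $k<K$ and $T$,*
$$R\le133\,m\sqrt{\Lambda KT/s}.$$
*If $(1-\rho)\beta\ge s/2$, as is the case when only the total is reported, then $R\le54\,m\sqrt{KT/s}$.*

*Proof.* Draw $S$ by the method of Sec. 7, and place it in the $k$ slots in uniformly random order. Write $\mathbf a=(a(p_i))_i$ and $D_p=\operatorname{diag}(p)$. By Lemma 4, $S$ has marginals $p$, and the covariance matrix $\Sigma$ of its indicator vector $\mathbf 1_S$ satisfies
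$$\operatorname{diag}(\mathbf a)-\frac{\mathbf a\mathbf a^\top}{\mathbf 1^\top\mathbf a}\preceq\Sigma\preceq D_p.\tag{4}$$

Let $u=W^\top V^{-1}y$, so that $E[u\mid\pi]=Qx_\pi$. We claim that, for $d\in\mathbb R^k$, $j\le k$ and $i\in S$,
$$E[(d^\top u)^2\mid S,\ \pi(j)=i]\le2d^\top Qd.\tag{5}$$
Put $w=V^{-1}Wd$ and $f=W^\top w$. Then $d^\top u=f^\top x_\pi+w^\top\Gamma^{1/2}\xi$, and
$$d^\top Qd=w^\top Vw=\|f\|^2+(\mathbf 1^\top f)^2+w^\top\Gamma w.$$
Let $\bar x$ be the average reward of the other played actions, with $\bar x=0$ if $k=1$. The conditional mean of $d^\top u$ is $f_j(x_i-\bar x)+\bar x\,\mathbf 1^\top f$. Its square is at most $2f_j^2+2(\mathbf 1^\top f)^2$.

A random permutation of $n\ge2$ numbers in $[0,1]$ has covariance at most $\frac n{4(n-1)}I\preceq\frac12I$. So the conditional variance is at most $\frac12\sum_{l\ne j}f_l^2+w^\top\Gamma w$. This proves (5).

*Case 1: $(1-\rho)\beta\ge s/2$.* Let $Y=\mathbf 1^\top u/\beta$. Then $E[Y\mid S]=\mathbf 1_S^\top x$, and (5) gives $E[Y^2\mid S]\le2k/\beta$. Define
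$$\Sigma_+=\Sigma+\frac{\mathbf a\mathbf a^\top}{\mathbf 1^\top\mathbf a},\qquad \hat x=\Sigma_+^{-1}(\mathbf 1_S-p)Y.$$
Since $\Sigma\mathbf 1=0$, we have $\Sigma_+\mathbf 1=\mathbf a$. Hence
$$E\hat x=\Sigma_+^{-1}\Sigma x=x-\frac{\mathbf a^\top x}{\mathbf 1^\top\mathbf a}\mathbf 1.$$
By (4),
$$E\hat x\hat x^\top\preceq\frac{2k}\beta\Sigma_+^{-1}\Sigma\Sigma_+^{-1}\preceq\frac{2k}\beta\Sigma_+^{-1}\preceq\frac{2k}\beta\operatorname{diag}(\mathbf a)^{-1}.$$
Lemma 2(a) now gives
$$R\le27K\rho(1-\rho)\sqrt{\frac{2KT}{(1-\rho)\beta}}\le54\,m\sqrt{KT/s}.$$

*Case 2: $\alpha\ge s/2$.* Here $k\ge2$. Define $z\in\mathbb R^K$ by $z_{\pi(j)}=\frac{k-1}\alpha(\Pi u)_j$ for $j\le k$, and $z_i=0$ outside $S$.

Consider the average of $\Pi Q$ over simultaneous permutations of rows and columns. It is a combination of $I$ and $\mathbf 1\mathbf 1^\top$ with zero column sums and trace $\alpha$, so it equals $\frac\alpha{k-1}\Pi$. Therefore
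$$E[z\mid S]=\big(\operatorname{diag}(\mathbf 1_S)-\mathbf 1_S\mathbf 1_S^\top/k\big)x,\qquad Ez=(D_p-\Sigma/k)x-\frac{p^\top x}kp.$$
By (4), $D_p-\Sigma/k$ is invertible, and it maps $\mathbf 1$ to $p$. Hence $\hat x=(D_p-\Sigma/k)^{-1}z$ satisfies $E\hat x-x\in\mathbb R\mathbf 1$.

Let $\zeta=D_p^{-1/2}z$. Applying (5) with $d=\Pi\mathbf e_j$ and averaging over $j$ gives $E\zeta_i^2\le\sigma_0^2:=2k/\alpha$. At most $k$ entries of $\zeta$ are nonzero, so Cauchy–Schwarz gives $E\zeta\zeta^\top\preceq k\sigma_0^2I$. By (4),
$$D_p^{1/2}\hat x=\big(I-D_p^{-1/2}\Sigma D_p^{-1/2}/k\big)^{-1}\zeta=\zeta+M\zeta,$$
where $M$ is deterministic and $\|M\|\le1/(k-1)$. Thus
$$\sqrt{p_iE\hat x_i^2}\le\Big(1+\frac{\sqrt k}{k-1}\Big)\sigma_0\le\sqrt6\,\sigma_0.$$
Lemma 2(b), with $\sigma^2=12k/\alpha\le24k/s$, completes the proof. □

### 5.2 Separate Reports

When $k$ is close to $K$, a uniformly random order wastes precise slots on actions that will almost surely be played anyway. The next scheme gives those slots to the candidates for omission.

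**Theorem 2.** *For separate reports with precisions $\lambda$, and for every $k<K$ and $T$,*
$$R\le93\,m\sqrt{H(\lambda)T}.$$

*Proof.* Write $H=H(\lambda)$, and order the slots by decreasing precision. Let $B$ be a nonnegative $K\times k$ matrix with row sums $p_i$ and column sums $1$. Appending $K-k$ columns with entries $(1-p_i)/(K-k)$ makes it doubly stochastic. By Birkhoff's theorem, some random arrangement puts action $i$ in slot $j$ with probability $B_{ij}$.

Let $\mu_i=\sum_jB_{ij}\lambda_j$. Set $\hat x_i=\lambda_jy_j/\mu_i$ if $i$ occupies a slot $j\le g$, and $\hat x_i=0$ otherwise. Then $E\hat x_i=x_i$ and $E\hat x_i^2\le1/\mu_i$.

If $k\le K/2$, take $B_{ij}=p_i/k$. Lemma 2(b) with $\sigma^2=k/L(K)$, together with (2) and $\Lambda<2$, gives the claim.

Now let $k>K/2$, so that $m=K-k$. Define
$$\omega(z)=\frac12\Big(\frac{1-z}m+\frac1K\Big),\qquad f(z)=h(1/\omega(z)).$$
The numbers $\omega_i=\omega(p_i)$ sum to $1$. The matrix with entries
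$$p_i\,\omega_i\cdot\operatorname{length}\big([j-1,j]\cap[0,1/\omega_i]\big)$$
therefore has row sums at most $p_i$ and column sums at most $1$. The row deficits and column deficits have the same total, so the entries can be increased to form a matrix $B$ as above. Then $\mu_i\ge p_i\omega_iL(1/\omega_i)=p_i/f(p_i)$, and the scheme has profile $v(z)=f(z)/z$.

Take $\phi(z)=\sqrt z\,a(z)/f(z)$. Under (3) we have $\omega(z')\le\frac32\omega(z)$, and hence $f(z')\ge\frac23f(z)$. Since $(3/2)^{5/2}<3$ and $f\ge1$, the function $\phi$ is admissible. Also $\mathcal V\le\sup_p\sum_i(1-p_i)=m$.

It remains to bound
$$\mathcal D=m\int_0^\rho\frac{f(z)\,dz}{\sqrt z(1-z)}+k\int_\rho^1\frac{f(z)\,dz}{z^{3/2}}.$$
By (2), $f\le h(2K)\le4H$. So the range $[0,\frac12]$ contributes at most $8mH$, and the range $[\rho,1]$ at most $4mH$. On $[\frac12,\rho]$, use $f(z)\le h(r)$ with $r=2m/(1-z)$. This range contributes at most
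$$\sqrt2\,m\int_{4m}^{2K}\frac{dr}{L(r)}\le2\sqrt2\,m\int_m^K\frac{dr}{L(r)}\le3mH.$$
Thus $\mathcal D\le15mH$. If $T\ge H$, apply Lemma 1 with $\eta=\frac16\sqrt{H/T}$. Otherwise use $R\le mT$. □

## 6 Lower Bounds on the Regret

**Theorem 3.** *There is a universal constant $c>0$ such that the following hold for all $1\le k<K$.*

1. *For every $W$, $\Gamma$ and $T$, we have $R\ge c\,m\min\{T,\sqrt{KT/s}\}$.*
2. *For every $W$, $\Gamma$ and $T\ge H(\ell)^2$, we have $R\ge c\,m\sqrt{H(\ell)T}$.*
3. *For separate reports with precisions $\lambda$ and every $T$, we have $R\ge c\,m\min\{T,\sqrt{H(\lambda)T}\}$.*

Our adversaries first draw independent marks $A_1,\dots,A_K\in\{0,1\}$ with mean $q=m/(8K)\le1/16$. Given the marks, the reward vectors are i.i.d. over time. The mean reward of action $i$ is $\pm\Delta A_i$ plus a term common to all actions. The sign is $+$ if $k\le K/2$, and $-$ otherwise.

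The next lemma limits how quickly the marks can be found. Its proof must allow for a player who moves promising actions to informative slots.

**Lemma 3.** *Let $\lambda\in[0,1]^K$ be nonzero, and let $L,h,H$ be defined from $\lambda$. Suppose that the following holds for every arrangement, every slot $j\in[K]$ and all values of the marks other than $A_{\pi(j)}$. If $\nu_0$ and $\nu_1$ are the laws of the report for $A_{\pi(j)}=0$ and $1$, then some law $\tilde\nu$ satisfies*
$$\mathrm{KL}(\tilde\nu\,\|\,\nu_0)\le\kappa\lambda_j,\qquad \mathrm{TV}(\tilde\nu,\nu_1)\le\epsilon\lambda_j.$$
*Let $c_0=10^{-5}$. Then $R\ge\Delta mT/50$ under either of the conditions*
$$\text{(a)}\ \ (\kappa+\epsilon)T\le c_0h(K),\qquad\qquad\text{(b)}\ \ \kappa T\le c_0H\ \text{ and }\ \epsilon T\le c_0.$$

*Proof.* Against a random adversary we may assume that the player is deterministic. Let $M_t$ be the played set if $k\le K/2$, and its complement otherwise, so that $|M_t|=m$. With $N=\sum_iA_i$, the expected regret is at least
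$$\Delta\sum_{t=1}^T\Big(E\min\{m,N\}-E\sum_{i\in M_t}A_i\Big).$$
The inequality $\min\{m,N\}\ge N-N(N-1)/(2m)$ gives $E\min\{m,N\}\ge\frac{15}{16}qK$.

Let $i^*$ be an independent uniform action. For $b=0,1$, let $P_b$ be the joint law of $i^*$, the other marks and the reports, given $A_{i^*}=b$. Then $E\sum_{i\in M_t}A_i=qK\,P_1(i^*\in M_t)$. Since $\frac3{16}qK\ge m/50$, it suffices to prove
$$P_1(i^*\in M_t)\le3/4.\tag{6}$$

Let $\tilde P$ be the law obtained by drawing each report from the corresponding $\tilde\nu$. Let $Z_t$ be the log-likelihood ratio of $\tilde P$ to $P_0$ after $t$ steps, and let $j_t$ be the slot of $i^*$ at step $t$. Unconditionally $j_t$ is uniform, so $P_0(j_t=j)\le1/((1-q)K)$. Since $j_t$ is determined before the $t$th report,
$$\tilde P(j_t=j,\ Z_{t-1}<z)\le\frac{16e^z}{15K}.\tag{7}$$

*Step 1: a potential with bounded drift.* Define
$$F(z)=\int_0^zh\big(Ke^{-2(u-2)_+}\big)\,du\qquad(z\in\mathbb R).$$
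This function is increasing and concave, and it equals $h(K)z$ for $z\le2$. We claim that
$$\tilde E[F'(Z_{t-1})\lambda_{j_t}]\le40.\tag{8}$$
The slope of $L$ to the right of $r$ is at most $L(r)/r$. Hence, for every $r>0$,
$$\sum_j(h(r)\lambda_j-1)_+\le h(r)L(r)=r.$$
Let $E_0=\{Z_{t-1}<3\}$, and $E_n=\{n+2\le Z_{t-1}<n+3\}$ for $n\ge1$. On $E_n$ we have $F'(Z_{t-1})\le h(Ke^{-2n})$. By (7),
$$\tilde E[F'(Z_{t-1})\lambda_{j_t};E_n]\le\tilde P(E_n)+\frac{16e^{n+3}}{15K}\,Ke^{-2n}.$$
Summing over $n$ proves (8).

*Step 2: the likelihood ratio stays small.* Put $z^*=\ln\frac54$ in case (a), and $z^*=\ln\frac{5K}{8m}\ge\ln\frac54$ in case (b). Let $t^*$ be the first $t$ with $Z_t\ge z^*$, or $T$ if there is none. Under $\tilde P$, the conditional mean of $Z_t-Z_{t-1}$ is at most $\kappa\lambda_{j_t}$. Concavity and (8) give $\tilde EF(Z_{t^*})\le40\kappa T$.

The function $\Phi(z)=F(z)-h(K)(1-e^{-z})$ is nonnegative, and $\Phi\ge F/10$ on $[\ln\frac54,\infty)$. Indeed, $1-e^{-z}\le z$ always, $1-e^{-z}\le0.9z$ for $z\ge\ln\frac54$, and $F(z)\ge2h(K)$ for $z\ge2$. Since $\tilde Ee^{-Z_{t^*}}\le1$, we have $\tilde E\Phi(Z_{t^*})\le40\kappa T$. Markov's inequality yields
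$$\tilde P(Z_{t^*}\ge z^*)\le400\kappa T/F(z^*).$$

In both cases $F(z^*)\ge h(K)/5$. In case (b) we also have $2z^*\ge\frac12\ln(K/m)$, so monotonicity of $h$ gives
$$F(z^*)\ge\frac12\int_0^{2z^*}h(Ke^{-u})\,du\ge\frac14\int_0^{\ln(K/m)}h(Ke^{-u})\,du=\frac14\int_m^K\frac{dr}{L(r)}.$$
By (2), $F(z^*)\ge H/9$ in that case. Either way, $\tilde P(Z_{t^*}\ge z^*)\le3600c_0$.

*Step 3: return to $P_1$.* Couple $\tilde P$ and $P_1$ maximally at each step, for as long as they agree. They separate by time $t^*$ with probability at most $\epsilon\sum_t\tilde E[\lambda_{j_t};\,t\le t^*]$. In case (a), (7) bounds this by $\frac43\epsilon T/h(K)$. In case (b), it is at most $\epsilon T$. Both bounds are at most $2c_0$.

Finally, $M_t$ occupies a fixed set of $m$ slots, so (7) gives $\tilde P(i^*\in M_t,\ Z_{t-1}<z^*)\le\frac23$. Thus $P_1(i^*\in M_t)\le\frac23+3602c_0$, which proves (6). □

*Proof of Theorem 3.* For the first two parts, let $\bar A=N/K$ and $\Delta\le1/4$, and set
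$$x_i(t)=\tfrac12\pm\Delta(A_i-\bar A)+U_i(t)+U_0(t)\in[0,1].$$
The variables $U_0(t),\dots,U_K(t)$ are independent, with density $\varphi(u)=\frac{32}3\cos^4(4\pi u)$ on $|u|\le1/8$ and zero elsewhere.

We first approximate a shifted density $\varphi_\theta=\varphi(\cdot-\theta)$. Both $\varphi^{1/4}$ and $\varphi^{1/2}$ are Lipschitz on $\mathbb R$. Wherever $\varphi_\theta>2\varphi$, it follows that $\varphi_\theta^{1/4}\le C|\theta|$. So $\delta:=\int(\varphi_\theta-2\varphi)_+\le C\theta^4$. The density
$$\tilde\varphi_\theta=\min\{\varphi_\theta,2\varphi\}+\delta\varphi$$
is within total variation $\delta$ of $\varphi_\theta$. Bounding KL divergence by $\chi^2$ divergence,
$$\mathrm{KL}(\tilde\varphi_\theta\|\varphi)\le\operatorname{Var}_\varphi\big(\min\{\varphi_\theta/\varphi,2\}\big)\le6\int(\sqrt{\varphi_\theta}-\sqrt\varphi)^2\le C\theta^2.$$

Given the marks and the arrangement, the report is a constant plus $G\omega$, where
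$$G=[\,W,\ W\mathbf 1,\ \Gamma^{1/2}\,],\qquad \omega=(U_{\pi(1)},\dots,U_{\pi(k)},U_0,\xi),\qquad GG^\top=V.$$
Marking the action in slot $j$ shifts the report by $\pm\Delta Wd_j$. As in Zamir's proof of the Fisher information inequality [20], we produce the same effect by the shortest possible shift of $\omega$. That shift is
$$\theta=\pm\Delta\,G^\top V^{-1}Wd_j,\qquad\text{with}\qquad\|\theta\|^2=\Delta^2\ell_j.$$
Shift the Gaussian coordinates of $\omega$ exactly, and give every other coordinate $l$ the density $\tilde\varphi_{\theta_l}$. Let $\tilde\nu$ be the resulting law of the report. Independence and data processing give
$$\mathrm{KL}(\tilde\nu\|\nu_0)\le C\|\theta\|^2=C\Delta^2\ell_j,\qquad \mathrm{TV}(\tilde\nu,\nu_1)\le C\|\theta\|^4\le C\Delta^4\ell_j.$$

Thus Lemma 3 applies with $\lambda=\ell$, $\kappa=C\Delta^2$ and $\epsilon=C\Delta^4$. Here $h(K)=K/s$. For small enough $c$, the choice $\Delta=c\min\{1,\sqrt{K/(sT)}\}$ meets condition (a), which proves part 1. If $T\ge H(\ell)^2$, the choice $\Delta=c\sqrt{H(\ell)/T}$ meets condition (b), which proves part 2.

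For part 3, use independent Bernoulli rewards with means $\frac12\pm\Delta A_i$. Marking the action in slot $j$ affects only the $j$th coordinate of the report, and has no effect if $j>g$. Let $f_0,f_1$ be the densities of that coordinate for rewards $0$ and $1$. Then
$$\mathrm{KL}(\nu_1\|\nu_0)\le2\Delta^2\!\int\frac{(f_1-f_0)^2}{f_1+f_0}\le4\Delta^2\!\int(\sqrt{f_1}-\sqrt{f_0})^2=8\Delta^2\big(1-e^{-1/(8\tau_j^2)}\big)\le9\Delta^2\lambda_j.$$
If $\tau_j=0$, use counting measure and read the exponential as $0$. Now apply Lemma 3(b) with $\tilde\nu=\nu_1$, $\epsilon=0$ and $\Delta=c\min\{1,\sqrt{H(\lambda)/T}\}$. □

**Corollary 1.** *The following hold with universal constants.*

1. *If $k\le K/2$, then $R=\Theta(k\min\{T,\sqrt{KT/s}\})$ for every $W$, $\Gamma$ and $T$.*
2. *For separate reports, $R=\Theta(m\min\{T,\sqrt{H(\lambda)T}\})$ for every $k<K$ and $T$.*
3. *Let $k>K/2$. Suppose that the $k$ slots are partitioned into $g\ge2$ groups of equal size, whose exact sums are reported. Then $R=\Theta(m\sqrt{\Lambda KT/g})$ for $T\ge H(\ell)^2$.*

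*Proof.* Parts 1 and 2 combine Theorems 1–3 with $R\le mT$. For part 3, (1) gives $s\ge g/2$ and $\ell_j\le d_j^\top Pd_j\le g/k$. Hence $H(\ell)\ge(k/g)\ln(K/m)\ge c\Lambda K/g$. Apply Theorem 1 and part 2 of Theorem 3. □

*Remark 1.* Let $\Gamma=0$ and $k\le K/2$. By (1), every matrix of rank $g\ge2$ has $g/2\le s\le g$. A single weighted sum with weights $w$ has $1/s=\Theta(1+(\sum_jw_j)^2/\sum_jw_j^2)$. The minimum of $s$ over all nonzero matrices is attained exactly when the report is equivalent to the total reward.

*Remark 2.* Part 1 of Corollary 1 does not extend to all $k$. Let $k=K-1$ be even, and let $T$ be large. Exact reports of two slots give regret $\Theta(\sqrt{KT})$, whereas the sums of two halves give $\Theta(\sqrt{KT\ln K})$. Both feedbacks have rank two.

Intermediate rates also occur. Separate reports with $\lambda_j=\ln(K/j)/K$ have $L(n)=\Theta(\frac nK\ln\frac{eK}n)$. Their regret is therefore $\Theta(\sqrt{KT\ln\ln K})$ for large $K$.

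## 7 k-Combination Selection with Controlled Covariance

**Exp3.M** needs only the correct marginals from its selection procedure. Theorem 1 also needs (4). We use Sampford's design [18]:
$$\Pr(S)=\frac1Z\Big(\sum_{l\notin S}p_l\Big)\prod_{l\in S}p_l\prod_{l\notin S}(1-p_l),\qquad|S|=k,$$
where $Z$ is the normalizing constant.

**Lemma 4.** *For $p\in\mathcal P\cap(0,1)^K$, this design has marginals $p$ and satisfies (4).*

The statement about marginals is Sampford's, and the upper inequality follows from Gabler [13]. For the maximum-entropy design, the lower inequality is a theorem of Cesari and Colomboni [9]. It was conjectured by Anari, Haqi and Ma [2], who also proposed counting positive eigenvalues.

We prove all parts for Sampford's design from one published fact [6, Sec. 2]. Elementary symmetric polynomials, and their derivatives in nonnegative directions, are Lorentzian. The Hessian of a Lorentzian polynomial at a positive point has at most one positive eigenvalue.

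*Proof.* Let $X$ contain each $l$ independently with probability $p_l$. For $U\subseteq[K]$, put $N_U=|X\cap U|$ and
$$f_U(n)=\sum_{l\in U}p_l\Pr(l\notin X,\ N_U=n).$$
The $l$th term equals $E[(p_l-1_{l\in X});\,N_U\le n]$. Consequently,
$$f_U(n)-f_U(n-1)=(EN_U-n)\Pr(N_U=n).\tag{9}$$

For $U=[K]\setminus\{i\}$, we have $Z\Pr(i\in S)=p_if_U(k-1)$. By (9),
$$Z\Pr(i\notin S)=(1-p_i)\big[f_U(k)+p_i\Pr(N_U=k)\big]=(1-p_i)f_U(k-1).$$
So $\Pr(i\in S)=p_i$.

Next let $U=[K]\setminus\{i,j\}$ and $\gamma_{ij}=\Pr(N_U=k-1)$. Then
$$Z\Pr(i,j\in S)=p_ip_jf_U(k-2),$$
$$Z\Pr(i\in S,\ j\notin S)=p_i(1-p_j)\big[f_U(k-1)+p_j\gamma_{ij}\big].$$
Using (9) again,
$$-\Sigma_{ij}=p_j\Pr(i\in S,\ j\notin S)-(1-p_j)\Pr(i,j\in S)=a(p_i)a(p_j)\gamma_{ij}/Z.\tag{10}$$

Suppose that a symmetric matrix $M$ has at most one positive eigenvalue and that $\mathbf 1^\top M\mathbf 1>0$. Then $M$ is negative semidefinite on the $M$-orthogonal complement of $\mathbf 1$. That is,
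$$M\preceq M\mathbf 1\mathbf 1^\top M/(\mathbf 1^\top M\mathbf 1).\tag{11}$$

Let $w_l=p_l/(1-p_l)$, and let $e_{k+1}$ be the elementary symmetric polynomial of degree $k+1$. By (10), the matrix $\operatorname{diag}(\mathbf a)-\Sigma$ is a positive multiple of $D_p\nabla^2e_{k+1}(w)D_p$. Its row sums are $\mathbf a$, so (11) gives the lower inequality in (4).

For the upper inequality, let $M_{ij}=\Pr(i,j\in S)$ for $i\ne j$, and $M_{ii}=0$. If $k=1$, then $M=0$. Otherwise $M$ is congruent to a positive multiple of the Hessian at $w$ of
$$\sum_lp_l\,\partial_le_{k+1}(z)=\sum_{|S|=k}\Big(\sum_{l\notin S}p_l\Big)\prod_{l\in S}z_l.$$
Since $M\mathbf 1=(k-1)p$, (11) gives $M\preceq pp^\top$. In both cases $\Sigma=D_p+M-pp^\top\preceq D_p$. □

## 8 Concluding Remarks

For $k\le K/2$ and an oblivious adversary, we have determined the minimax regret under every fixed linear feedback with Gaussian noise, up to a universal constant. Table 1 evaluates the formula in several cases. The feedback of **Exp3.M** is the first row, and that of the other three algorithms in [19] is the last row with $\tau=0$.

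**Table 1.** Orders of the minimax regret for $k\le K/2$ and $T\ge K/s$.

| Report | order of $s$ | order of regret |
|---|---|---|
| all $k$ rewards | $k$ | $\sqrt{kKT}$ |
| any noiseless matrix of rank $g\ge2$ | $g$ | $k\sqrt{KT/g}$ |
| sums of $g\ge2$ equal groups, $\Gamma=\tau^2I$ | $(1/g+\tau^2/k)^{-1}$ | $k\sqrt{KT(1/g+\tau^2/k)}$ |
| the single score $\sum_{j\le k}x_{\pi(j)}/j$ | $1/\ln^2(ek)$ | $k\ln(ek)\sqrt{KT}$ |
| the total, with noise variance $\tau^2$ | $k/(k^2+\tau^2)$ | $(k+\tau)\sqrt{kKT}$ |

Two questions remain. For general matrices with $K-k=o(K)$, our bounds may differ by a factor of order $\sqrt\Lambda$. Also, the estimates in Theorem 1 solve a $K\times K$ linear system at each step, and we do not know whether the same regret is possible with the time and space of **Exp3.M**.

## References

1. Alatur, P., Levy, K.Y., Krause, A.: Multi-player bandits: The adversarial case. Journal of Machine Learning Research 21 (2020)
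2. Anari, N., Haqi, A., Ma, E.: On rounding on the hypersimplex. arXiv:2606.00996 (2026)
3. Audibert, J.-Y., Bubeck, S., Lugosi, G.: Regret in online combinatorial optimization. Mathematics of Operations Research 39 (2014)
4. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM Journal on Computing 32 (2002)
5. Bacchiocchi, F., Cesari, T., Colomboni, R.: An efficient minimax-optimal algorithm for adversarial m-set bandits. arXiv:2608.12231 (2026)
6. Brändén, P., Huh, J.: Lorentzian polynomials. Annals of Mathematics 192 (2020)
7. Cesa-Bianchi, N., Lugosi, G.: Combinatorial bandits. Journal of Computer and System Sciences 78 (2012)
8. Cesa-Bianchi, N., Papini, M.: m-Set adversarial bandits with winner feedback. arXiv:2610.10128 (2026)
9. Cesari, T., Colomboni, R.: Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990 (2026)
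10. Cheng, D., Zhou, X., Ji, B.: Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. In: NeurIPS (2024)
11. Cohen, A., Hazan, T., Koren, T.: Tight bounds for bandit combinatorial optimization. In: COLT (2017)
12. Di Gennaro, F., Eldowa, K., Cesa-Bianchi, N.: Instance-dependent regret bounds for nonstochastic linear partial monitoring. In: NeurIPS (2025)
13. Gabler, S.: A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement. Biometrika 68 (1981)
14. Ito, S., Hatano, D., Sumita, H., Takemura, K., Fukunaga, T., Kakimura, N., Kawarabayashi, K.: Improved regret bounds for bandit combinatorial optimization. In: NeurIPS (2019)
15. Kirschner, J., Lattimore, T., Krause, A.: Information directed sampling for linear partial monitoring. In: COLT (2020)
16. Lattimore, T., Kveton, B., Li, S., Szepesvári, C.: TopRank: A practical algorithm for online stochastic ranking. In: NeurIPS (2018)
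17. Lin, T., Abrahao, B., Kleinberg, R., Lui, J., Chen, W.: Combinatorial partial monitoring game with linear feedback and its applications. In: ICML (2014)
18. Sampford, M.R.: On sampling without replacement with unequal probabilities of selection. Biometrika 54 (1967)
19. Uchiya, T., Nakamura, A., Kudo, M.: Algorithms for adversarial bandit problems with multiple plays. In: ALT (2010)
20. Zamir, R.: A proof of the Fisher information inequality via a data processing argument. IEEE Transactions on Information Theory 44 (1998)
21. Zhang, M., Tewari, A.: On the minimax regret in online ranking with top-k feedback. arXiv:2309.02425 (2023)
22. Zimmert, J., Luo, H., Wei, C.-Y.: Beating stochastic and adversarial semi-bandits optimally and simultaneously. In: ICML (2019)
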